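# Semiparametric efficiency bounds and the price of normality for adaptive experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an adaptive experiment compares nearly tied treatments, its final allocation remains random in large samples, and pooled estimators typically have non-normal limits. Many methods restore normality by reweighting. Classical efficiency theory does not say how precise they can be, because it needs information that is asymptotically nonrandom or ancillary. We prove semiparametric efficiency bounds without this requirement. First, for fully adaptive designs with covariates, a Wald interval that is valid at all small levels cannot report a variance below Hahn's bound at the *realized* allocation. Second, for multi-stage designs driven by estimates of the treatment effect, the smallest variance of a regular, asymptotically normal estimator is Hahn's bound at the *worst reachable* allocation. We construct an estimator that attains it and prove a convolution theorem. Third, for each two-stage design that chooses between two allocations, we determine exactly which standard errors are compatible with asymptotic normality. This result covers all estimators, including nonlinear ones tailored to the design. It yields an efficient closed-form family and the sharp worst-case price of normality over two-stage designs. In a standard benchmark this price is below 0.73% in variance, while the batched difference in means can lose a factor of three.

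## 1 Introduction

Adaptive experiments let early outcomes steer later assignments. In clinical trials and online platforms, this sends more participants to the treatment that appears better. It also makes the information collected depend on the errors in the early estimates.

Niu and Ren (2025) describe the consequences for two-stage experiments. They derive the weak limits of weighted inverse probability weighted (IPW) estimators and find a phase transition. The limits are normal under strong signals and generally non-normal under weak ones. They compare methods built on these limits with a method designed to be normal, find no uniform winner, and leave semiparametric efficiency open.

Their comparison raises a question that no list of estimators can settle:

> Among all estimators and standard errors that support normal inference after a given adaptive experiment, how small can the standard error be?

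For a nonadaptive experiment the answer is the bound of Hahn (1998), through the convolution theorem of Hájek (1970). In a weak-signal adaptive experiment the information is random and its law changes with the treatment effect, so that argument does not apply. This paper supplies efficiency bounds for this regime.

### 1.1 Relevant literature

*Efficiency theory* has mostly treated designs that settle down. Hahn et al. (2011) and Li and Owen (2024) attain Hahn's bound when the assignment probabilities converge. Shen et al. (2026) prove a convolution theorem under directional stability, which still requires nonrandom limiting information in the direction of the target. Armstrong (2022) gives a bound for all designs, evaluated at the best allocation. Li and Simchi-Levi (2026) bound the variance of locally unbiased estimators through an average propensity score. The convolution theorem of Jeganathan (1982) allows random information, but only if it is asymptotically ancillary. Gushchin (1995) studies optimality in general locally asymptotically quadratic models. None of these works identifies the attainable standard errors of an unstable design.

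*Normality-restoring methods* use predictable weights (Luedtke and van der Laan, 2016; Zhang et al., 2020; Hadad et al., 2021). The device goes back to inverse-normal combination tests (Cui et al., 1999; Lehmacher and Wassmer, 1999). These constructions leave open whether a different kind of estimator could do better.

*Limit experiments* for batched designs are developed by Hirano and Porter (2023). Adusumilli (2023) uses them for power envelopes, and Chen and Andrews (2023) for optimal conditional inference. Our guarantees are marginal.

Our constructions combine predictable weights with the independent increments of efficient estimators (Robbins and Siegmund, 1974; Hausman, 1978; Scharfstein et al., 1997). The main novelty is in the matching lower bounds.

### 1.2 Our contributions

We consider three increasingly strong requirements on an estimator and its standard error.

1. **Valid Wald intervals.** If the intervals are valid at all small levels, the reported variance is at least Hahn's bound at the realized allocation, with probability tending to one (Theorem 1). The design may update after every observation and need not converge. The bound is sharp for each of the staged designs defined below.

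2. **Normality with a nonrandom standard error.** For the treatment effect in a staged design, the exact bound is Hahn's bound at the worst reachable allocation (Theorem 2). This covers Thompson sampling and $\varepsilon$-greedy with any fixed number of stages.

3. **Normality with a random standard error.** For a two-stage rule with two possible allocations, one explicit inequality characterizes the attainable standard errors (Theorem 3). Its necessity is proved by complex analysis. It gives the sharp price of normality over all two-stage rules (Corollary 1).

### 1.3 Organization of the paper

Section 2 describes the designs and procedures. Section 3 states the results, Section 4 evaluates them in a benchmark, and Section 5 concludes. All proofs are in the Appendix.

## 2 Data generating procedure and Wald procedures

### 2.1 Adaptive data collection

Let $(X_i,Y_i(0),Y_i(1))$, $i\le N$, be i.i.d. with law $P$. The covariate $X_i$ is Euclidean and may be constant. Given the past and these three variables, unit $i$ receives $A_i=1$ with probability $e_i(X_i)$, and $A_i=0$ otherwise. The function $e_i$ is computed from earlier observations and an independent random seed. We observe $(X_i,A_i,Y_i)$, where $Y_i=Y_i(A_i)$. The *realized allocation* is
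$$\bar e_N=\frac1N\sum_{i=1}^Ne_i .$$
For any assignment probability $e$, write $e^{(1)}=e$ and $e^{(0)}=1-e$.

A *staged design* has $T\ge2$ stages with sizes $N_t$, where $N_t/N\to q_t>0$. All units in stage $t$ have the same assignment probability $\pi_t$. The pilot probability $\pi_1\in(0,1)$ is fixed, and
$$\pi_t=\Pi_t(D_1,\dots,D_{t-1}),\qquad t\ge2 .$$
We allow two choices of interim statistic:

- $D_t/\sqrt N$ is the IPW estimate of the treatment effect from stage $t$, for every $t$;
- $D_t/\sqrt N$ is the difference in sample means from stages $1,\dots,t$, for every $t$.

The first choice with $T=2$ is the design of Niu and Ren (2025).

### 2.2 Wald procedures and the pooled estimator

Let $\mu_a=\mathbb E[Y(a)]$, $m_a(X)=\mathbb E[Y(a)\mid X]$ and $\sigma_a^2(X)=\operatorname{Var}(Y(a)\mid X)$. The target is $\psi=c_0\mu_0+c_1\mu_1$ with $(c_0,c_1)\ne0$. The treatment effect is $\delta=\mu_1-\mu_0$. For two targets $\psi,\psi'$, define
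$$V_{\psi\psi'}(e)=\operatorname{Cov}\Big(\sum_ac_am_a(X),\sum_ac_a'm_a(X)\Big)+\sum_ac_ac'_a\,\mathbb E\Big[\frac{\sigma_a^2(X)}{e^{(a)}(X)}\Big].$$
Then $V(e)\equiv V_{\psi\psi}(e)$ is Hahn's bound for the fixed propensity score $e$.

**Local alternatives.** Let $\mathcal G$ be the space of bounded triples $g=(g_X,g_0,g_1)$ with $\mathbb E[g_X(X)]=0$ and $\mathbb E[g_a(X,Y(a))\mid X]=0$. Multiply the law of $X$ by $1+g_X/\sqrt N$, and the conditional law of $Y(a)$ by $1+g_a/\sqrt N$. Let $\mathbb P_{N,g}$ be the resulting law of the experiment, and let $\psi_{N,g}$ and $\delta_{N,g}$ be the resulting parameters. The signal strength is $\dot\delta(g)=\lim\sqrt N(\delta_{N,g}-\delta)$.

**Wald procedures.** A *procedure* is a pair of statistics $(\tilde\psi_N,\hat s_N)$ with $\hat s_N>0$. It may be randomized and may use full knowledge of the design. Put
$$W_{N,g}=\sqrt N(\tilde\psi_N-\psi_{N,g})/\hat s_N .$$

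**Definition 1.** A procedure is *normal* if $W_{N,g}\Rightarrow N(0,1)$ under $\mathbb P_{N,g}$ for every $g\in\mathcal G$. It is *tail-valid* if there is a $z_0$ such that
$$\limsup_N\mathbb P_{N,g}(|W_{N,g}|>z)\le2\{1-\Phi(z)\}\quad\text{for all }g\in\mathcal G,\ z\ge z_0 .$$

Tail-validity says that the Wald intervals have at least their nominal asymptotic coverage at all sufficiently small error levels. Every normal procedure is tail-valid.

**The pooled estimator.** In a staged design, let
$$\hat\mu_a=\frac1N\sum_{i=1}^N\Big\{\hat m_a(X_i)+\frac{1(A_i=a)\{Y_i-\hat m_a(X_i)\}}{\bar e_N^{(a)}}\Big\},\qquad\hat\psi=\sum_ac_a\hat\mu_a,\qquad\hat\delta=\hat\mu_1-\hat\mu_0 .$$
Here $\hat m_a$ is an $L^2$-consistent regression estimate fitted on the first $n_0$ units, with $n_0\to\infty$ and $n_0=o(\sqrt N)$. Such estimates exist whenever second moments are finite (Stone, 1977). In the summands of those $n_0$ units we set $\hat m_a=0$. Variances appearing in our procedures are replaced by consistent estimates from the pilot, and we suppress this in the notation.

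## 3 Theoretical results

### 3.1 General theory: a pathwise efficiency bound

**Assumption 1 (Moments).** For both arms, $\mathbb E[Y(a)^2]<\infty$ and $\mathbb E[\sigma_a^2(X)]>0$.

**Assumption 2 (Average overlap).** There is $\eta>0$ with $\eta\le\bar e_N\le1-\eta$. The random functions $\bar e_N$ are tight in $L^1(P_X)$.

**Assumption 3 (Staged design at a tie).** The design is staged and $\delta=0$ under $P$. Each $\Pi_t$ is continuous Lebesgue-almost everywhere. For $t<T$, $\Pi_t$ is bounded away from $0$ and $1$. The last rule $\Pi_T$ may take any value in $[0,1]$.

Assumption 3 implies Assumption 2.

**Theorem 1 (Pathwise efficiency bound).** *Suppose Assumptions 1 and 2 hold.*

1. *Every tail-valid procedure satisfies, for all $\epsilon>0$ and $g\in\mathcal G$,*
$$\mathbb P_{N,g}\big(\hat s_N^2<V(\bar e_N)-\epsilon\big)\to0 .\tag{1}$$
2. *Under Assumption 3, the pooled estimator $\hat\psi$ with $\hat s_N^2=(1+\epsilon)V(\bar e_N)$ is tail-valid for every $\epsilon>0$.*

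The bound holds run by run. A procedure cannot report a smaller variance on some runs and compensate by reporting a larger one on others.

### 3.2 Nonrandom standard errors: the worst allocation determines the bound

In this subsection $\psi=\delta$. Under Assumption 3, $\bar e_N$ converges in law to a random variable $\bar e$ whose law depends on $g$ only through $\dot\delta(g)$ (Lemma S2). Its support $\mathcal E$ is the essential range of $q_1\pi_1+\sum_{t\ge2}q_t\Pi_t$, which is known from the design. Define
$$V^*=\max_{e\in\mathcal E}V(e).$$

**An efficient estimator.** For $t<T$, define a running estimate $R_t$. For IPW interim statistics, it is the inverse-variance weighted average of $D_1,\dots,D_t$. For differences in means, it is $D_t$. Put $R_T=\sqrt N\hat\delta$.

Let $u_t$ be the asymptotic variance that $R_t$ would have if the realized probabilities had been fixed in advance. Thus $u_T=V(\bar e_N)$. With the conventions $1/u_0=R_0/u_0=0$, set
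$$\Delta_t=\frac1{u_t}-\frac1{u_{t-1}},\qquad\theta_t=\min\Big\{1,\frac{(1/V^*-1/u_{t-1})_+}{\Delta_t}\Big\}.$$
For an independent $\xi\sim N(0,1)$, define
$$\sqrt N\,\hat\delta^*=\frac{\sum_t\theta_t(R_t/u_t-R_{t-1}/u_{t-1})+\{\sum_t\theta_t(1-\theta_t)\Delta_t\}^{1/2}\xi}{\sum_t\theta_t\Delta_t}.\tag{2}$$
This estimator accumulates information until it has exactly $1/V^*$.

**Theorem 2 (Efficiency bound and convolution theorem).** *Suppose Assumptions 1 and 3 hold. Let $\tilde\delta_N$ be regular: $\sqrt N(\tilde\delta_N-\delta_{N,g})\Rightarrow L$ under $\mathbb P_{N,g}$, with the same law $L$ for all $g\in\mathcal G$.*

1. *If $L=N(0,v)$, then $v\ge V^*$.*
2. *The estimator $\hat\delta^*$ is regular with $L=N(0,V^*)$.*
3. *Suppose that $\bar e$ tends in probability to a point $e^*$ with $V(e^*)=V^*$, either as $\dot\delta(g)\to\infty$ or as $\dot\delta(g)\to-\infty$. Then every regular limit has the form $L=N(0,V^*)*\nu$ for a probability measure $\nu$.*

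The condition in part 3 holds for clipped Thompson sampling and $\varepsilon$-greedy. Indeed, $V$ is convex, so it is maximized at an endpoint of $\mathcal E$, and these rules approach the two endpoints under strong signals. For them, an estimator whose limit has no phase transition must pay the larger strong-signal variance even when the signal is zero.

By convexity, $V^*\ge\mathbb E[V(\bar e)]\ge V(\mathbb E[\bar e])$. The first inequality is strict whenever $V(\bar e)$ is random. In that case no regular normal estimator attains a bound computed from the expected allocation.

### 3.3 Random standard errors: the exact price of normality

A random standard error can be smaller on informative runs. We now determine how much smaller.

Let $T=2$, and let $u$ be the asymptotic variance of $D_1$. For a follow-up probability $p$, put $e_p=q_1\pi_1+q_2p$ and
$$v_p=V_{\psi\psi}(e_p),\qquad k_p=V_{\psi\delta}(e_p),\qquad d_p=V_{\delta\delta}(e_p).$$
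Lemma S2 shows that $d_p<u$.

A *two-valued rule* sets $\pi_2=p_+$ if $D_1\in S$, and $\pi_2=p_-\ne p_+$ otherwise. Both $S$ and its complement must have positive Lebesgue measure. Examples are $\varepsilon$-greedy, dropping the loser, and enrichment based on effect size. We write $v_\pm,k_\pm,d_\pm$ for the values at $p_\pm$.

**Theorem 3 (Attainable standard errors).** *Suppose Assumptions 1 and 3 hold, with $T=2$ and a two-valued rule. Let $\mathcal S_+,\mathcal S_-\subset(0,\infty)$ be compact intervals, possibly single points. The following are equivalent.*

1. *Some normal procedure satisfies $1(\pi_2=p_\pm)\operatorname{dist}(\hat s_N,\mathcal S_\pm)\to0$ in probability, for both signs.*
2. *There are $s_\pm\in\mathcal S_\pm$ with $s_\pm^2\ge v_\pm$ and*
$$\Big|\frac{k_+}{s_+}-\frac{k_-}{s_-}\Big|\le\sqrt{(u-d_+)\Big(1-\frac{v_+}{s_+^2}\Big)}+\sqrt{(u-d_-)\Big(1-\frac{v_-}{s_-^2}\Big)}.\tag{3}$$

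Condition (3) does not involve the set $S$. It does involve the selection statistic, through $u$. The proof shows that the standard errors in (3) are attained by linear estimators whose correlation with $D_1$ is the same on both branches. No other normal procedure can guarantee better standard errors.

For the treatment effect, the result is best expressed in angles. Let $\mathcal P\subset[0,1]$ be a compact set of permitted follow-up probabilities. Define
$$\beta_p=\arccos\sqrt{v_p/u},$$
and let $\beta_{\min},\beta_{\max}$ be its extremes over $\mathcal P$. For $\omega\in[\beta_{\min},\beta_{\max}]$, consider the procedure
$$\tilde\delta_\omega=\hat\delta+\frac{\tan(\beta_p-\omega)}{\tan\beta_p}\Big(\frac{D_1}{\sqrt N}-\hat\delta\Big),\qquad s_\omega(p)=\frac{\sqrt{v_p}}{\cos(\beta_p-\omega)},\qquad p=\pi_2 .\tag{4}$$

**Corollary 1 (Efficient family and sharp price).** *Suppose Assumptions 1 and 3 hold, with $T=2$ and $\psi=\delta$.*

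1. *Procedure (4) is normal for every rule with values in $\mathcal P$.*
2. *Let $s:\mathcal P\to(0,\infty)$. Suppose each threshold rule with values in $\mathcal P$ admits a normal procedure with $\hat s_N\le s(\pi_2)+o_p(1)$. Then $s\ge s_\omega$ on all of $\mathcal P$ for a single $\omega$.*
3. *The smallest $\Gamma$ for which every rule with values in $\mathcal P$ admits a normal procedure with $\hat s_N^2\le\Gamma\,V(\bar e_N)+o_p(1)$ is*
$$\Gamma=\frac{2}{1+\cos(\beta_{\max}-\beta_{\min})}<2 .\tag{5}$$
*It is attained by (4) with $\omega=(\beta_{\min}+\beta_{\max})/2$.*

Procedure (4) needs no simulation, clipping or randomization. It uses the sampling rule only through the realized $\pi_2$ and the set $\mathcal P$.

### 3.4 Remarks on the assumptions, results and proofs

**Remark 1 (Assumptions).** Assumption 2 restricts only the time average of the assignment probabilities, so a pilot of fixed relative size provides the required overlap. Tightness is automatic if assignments ignore the covariates or the covariates take finitely many values.

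Local alternatives around a tie cover all finite signal strengths. If $\delta\ne0$, Thompson sampling and $\varepsilon$-greedy have nonrandom limiting probabilities. The same calculations then show that (2) and (4) remain normal.

**Remark 2 (Proof ideas).** Theorem 1 uses a change of measure in the spirit of Bahadur (1960). A standard error that is too small on any event of positive probability makes the Wald statistic too heavy-tailed under a distant local alternative.

For Theorem 3, we split the moment generating function of the Wald statistic according to the branch. After normalization, this gives two entire functions that sum to one, so each inherits the growth bound of the other. If (3) fails, the three-lines theorem combines the two bounds into one so strong that the indicator of $S$ would have to be continuous.

## 4 Evaluation in a benchmark design

Take two equal stages, $\pi_1=1/2$, no covariates and unit variances. Let $\mu$ be the common mean. Then $e_p=1/4+p/2$. The pilot variance is $u=8$ for the difference in means and $u=8(1+\mu^2)$ for IPW. All numbers below come from closed-form asymptotic expressions.

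**The treatment effect.** Here $v_p=1/\{e_p(1-e_p)\}\in[4,16/3]$. For $\mathcal P=[0,1]$ and $u=8$, formula (5) gives
$$\Gamma=\frac{2}{1+3^{-1/2}+6^{-1/2}}<1.0073 ,$$
and $\Gamma$ decreases as $u$ grows.

The batched difference in means of Zhang et al. (2020) is the normality-based competitor in Niu and Ren (2025). It gives equal weight to the two stagewise $z$-statistics. Its Wald interval has $s^2=16/\{1+2\sqrt{p(1-p)}\}^2$.

**Table 1.** Reported variance $s^2$, for $u=8$ and $\mathcal P=[0,1]$.

| Follow-up probability $p$ | $0.5$ | $0.1$ | $0.025$ | $\to0$ |
|---|---|---|---|---|
| Pathwise bound (1) | 4.00 | 4.76 | 5.17 | 5.33 |
| Procedure (4), midpoint $\omega$ | 4.03 | 4.76 | 5.19 | 5.37 |
| Best nonrandom variance $V^*$ | 5.33 | 5.33 | 5.33 | 5.33 |
| Batched difference in means | 4.00 | 6.25 | 9.29 | 16.00 |

Under strong exploitation, nearly all of the batched method's loss is avoidable when outcomes have the same law in both stages. For symmetric $\varepsilon$-greedy we even have $v_+=v_-$. The pooled estimator is then itself normal and attains the pathwise bound.

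**Another target.** The price can be much larger for other targets. Let $\psi=\mu_0+\mu_1$, and assign the whole follow-up stage to the pilot winner. Then $v_\pm=d_\pm=16/3$ and $k_\pm=\mp8/3$. By (3), the smallest variance that a normal procedure can guarantee on both branches is
$$\frac{16}3+\frac{(8/3)^2}{u-16/3}.$$
For $u=8$ this equals $8$, the variance obtained by discarding the follow-up stage. A noisier selection statistic lowers the bound toward $16/3$. With IPW selection, the efficiency bound therefore depends on the outcome mean, although Hahn's bound does not.

## 5 Conclusion and discussion

We have given efficiency bounds for adaptive experiments whose allocation stays random. Valid Wald intervals are limited by the realized allocation, and regular normal estimators by the worst reachable one. Studentized normal procedures face an additional trade-off across allocations, described exactly by (3) for two-valued rules.

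Three questions remain open.

- **A single rule with more than two values.** For one given rule, such as Thompson sampling, we place the optimal variance inflation of a studentized procedure between $1$ and $\Gamma$. We do not determine it exactly.
- **More stages.** Theorems 1 and 2 allow many stages, but Theorem 3 treats two.
- **Power.** Our bounds concern standard errors, and hence the lengths of Wald intervals. They do not rank tests by power at a fixed level.

# Appendix: Supplementary Material

## S1 Preparation for the proofs

### S1.1 Information and likelihood ratios

Let $\bar{\mathcal G}$ be the space of square-integrable triples with the same centering as $\mathcal G$. Truncating and recentering shows that $\mathcal G$ is dense in it. Define
$$I_e(g,g')=\mathbb E[g_Xg_X']+\sum_a\mathbb E[e^{(a)}(X)g_ag_a'],\qquad\dot\psi(g)=\sum_ac_a\mathbb E[(g_X+g_a)Y(a)],$$
and write $I_e(g)=I_e(g,g)$. For $e$ bounded away from $0$ and $1$, the triple
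$$f_e^\psi=\Big(\sum_ac_am_a-\psi,\ \frac{c_0(y-m_0)}{e^{(0)}},\ \frac{c_1(y-m_1)}{e^{(1)}}\Big)$$
satisfies $\dot\psi(g)=I_e(f_e^\psi,g)$ and $I_e(f_e^\psi,f_e^{\psi'})=V_{\psi\psi'}(e)$. By Cauchy–Schwarz and density,
$$V(e)=\sup\{1/I_e(g):g\in\mathcal G,\ \dot\psi(g)=1\}.\tag{E1}$$

**Lemma S1 (Likelihood expansion).** *For $g\in\mathcal G$, we have $\sqrt N(\psi_{N,g}-\psi)\to\dot\psi(g)$. The laws $\mathbb P_{N,g}$ and $\mathbb P_{N,0}$ are mutually contiguous, and*
$$\log\frac{d\mathbb P_{N,g}}{d\mathbb P_{N,0}}=Z_N(g)-\tfrac12I_{\bar e_N}(g)+o_p(1),$$
*where $Z_N(g)=N^{-1/2}\sum_i\{g_X(X_i)+g_{A_i}(X_i,Y_i)\}=O_p(1)$.*

*Proof.* The perturbed mean of arm $a$ is $\mathbb E[(1+g_X/\sqrt N)(1+g_a/\sqrt N)Y(a)]$. This gives the first claim.

The assignment probabilities cancel from the likelihood ratio. Since $g$ is bounded, its logarithm is
$$Z_N(g)-\frac1{2N}\sum_i\{g_X(X_i)^2+g_{A_i}(X_i,Y_i)^2\}+O(N^{-1/2}).$$
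The terms in braces are bounded, and their conditional means average to $I_{\bar e_N}(g)$. Chebyshev's inequality for martingales gives the expansion and the tightness of $Z_N(g)$.

Each unit's likelihood factor has conditional mean one and conditional second moment at most $1+C/N$. The likelihood ratios are therefore bounded in $L^2$, and their logarithms are tight. This gives mutual contiguity. ∎

We also use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). Suppose a statistic and the log likelihood ratio converge jointly to $(U,\Lambda)$ under $\mathbb P_{N,0}$. Then under the contiguous law $\mathbb P_{N,g}$, the statistic converges to the law of $U$ reweighted by $e^\Lambda$.

### S1.2 The limit of a staged design

**Lemma S2 (Joint weak limit).** *Suppose Assumptions 1 and 3 hold. Under $\mathbb P_{N,g}$, jointly with the assignment probabilities,*
$$D_t\Rightarrow\dot\delta(g)+\ell_t\cdot\zeta\quad(t<T),\qquad\sqrt N(\hat\psi-\psi_{N,g})\Rightarrow\ell_\psi\cdot\zeta\quad\text{for all targets }\psi .$$
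*Here $\zeta$ is a standard Gaussian vector. In the limit, $\pi_t=\Pi_t(D_1,\dots,D_{t-1})$ and $\bar e=\sum_tq_t\pi_t$. The vector $\ell_t$ is a continuous function of $\pi_1,\dots,\pi_t$, and $\ell_\psi$ is a continuous function of $\pi_1,\dots,\pi_T$. Moreover, in the limit:*

1. *Given $D_1,\dots,D_{t-1}$, the projection of $\zeta$ onto the orthogonal complement of $\ell_1,\dots,\ell_{t-1}$ is standard Gaussian on that subspace. The vector $(D_1,\dots,D_{T-1})$ has a positive density.*
2. *$\ell_\psi\cdot\ell_{\psi'}=V_{\psi\psi'}(\bar e)$ and $\ell_\psi\cdot\ell_t=V_{\psi\delta}(\bar e)$. The vectors $\ell_1,\dots,\ell_{T-1},\ell_\delta$ are linearly independent.*
3. *$(\ell_\psi\cdot\zeta)^2/V(\bar e)$ is stochastically at most $\chi^2_{3T}$.*

*Proof.* **Step 1: linearization.** Let
$$U_i=\big(m_a(X_i),\,1(A_i=a),\,1(A_i=a)m_a(X_i),\,1(A_i=a)Y_i\big)_{a=0,1}.$$
Center each $U_i$ at its $\mathbb P_{N,g}$-mean given the earlier stages. Let $G_{N,t}$ be $N^{-1/2}$ times the sum of the centered vectors in stage $t$.

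Put $r=\hat m_a-m_a$. Replacing $\hat m_a$ by $m_a$ changes $\sqrt N\hat\mu_a$, up to sign, by
$$N^{-1/2}\sum_{i>n_0}\{1-1(A_i=a)/\bar e_N^{(a)}\}\,r(X_i)+o_p(1).$$
Since $\sum_{i\le N}(1-e_i^{(a)}/\bar e_N^{(a)})=0$, we may center $r(X_i)$ and $1(A_i=a)r(X_i)$ at their conditional means at a cost of $o_p(1)$. The two resulting martingales have conditional variance $O(\|r\|^2_{L^2})=o_p(1)$. The replacement is therefore negligible.

The same identity shows that, after the replacement, $\sqrt N(\hat\psi-\psi_{N,g})$ is linear in the $G_{N,t}$. Its summands are the centered versions of
$$f_i=\sum_ac_a\Big\{m_a(X_i)-\mu_a+\frac{1(A_i=a)(Y_i-m_a(X_i))}{\bar e_N^{(a)}}\Big\}.$$
Likewise, $D_t-\sqrt N\delta_{N,g}$ is linear in $G_{N,1},\dots,G_{N,t}$ up to $o_p(1)$. For sample means, this uses that the count of arm $a$, divided by $N$, is $\sum_{j\le t}q_j\pi_j^{(a)}+o_p(1)$. All coefficients are continuous in the assignment probabilities.

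**Step 2: convergence and claim 1.** Let $\Sigma(p)$ be the covariance of $U_i$ under $P$ with assignment probability $p$. Given the earlier stages, the summands of $G_{N,t}$ are i.i.d. with covariance $\Sigma(\pi_t)+o(1)$. They have a square-integrable envelope that does not depend on $\pi_t$. Lindeberg's theorem therefore applies uniformly in $\pi_t$. The conditional characteristic function of $G_{N,t}$ differs from that of $N(0,q_t\Sigma(\pi_t))$ by a uniform $o(1)$.

By induction on $t$ and continuous mapping,
$$G_{N,t}\Rightarrow\{q_t\Sigma(\pi_t)\}^{1/2}\zeta_t$$
jointly, with independent standard Gaussian blocks $\zeta_t$. This defines $\zeta=(\zeta_1,\dots,\zeta_T)$ and the vectors $\ell$.

The induction needs the limit of $(D_1,\dots,D_{t-1})$ to have a density, because $\Pi_t$ is only almost everywhere continuous. We prove this, and claim 1, in the same induction. Given $D_1,\dots,D_{t-1}$, the vector $\ell_t$ is fixed. Its block $t$ is nonzero, while block $t$ of each earlier $\ell_j$ vanishes. Thus $D_t$ reveals one nonzero linear functional of the remaining Gaussian projection. It has a positive conditional density, and the orthogonal remainder is again standard Gaussian.

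**Step 3: claims 2 and 3.** Inner products of the $\ell$'s are asymptotic covariances computed with the probabilities held fixed. The first identity in claim 2 follows by averaging the covariances of the $f_i$ over stages. For a unit with assignment probability $p$ and any constant $y_0$,
$$\mathbb E[f_i\,1(A_i=a)(Y_i-y_0)]=p^{(a)}V_{\psi\mu_a}(\bar e).$$
This gives the second identity for both kinds of interim statistic. Linear independence follows from the block structure, since block $T$ of $\ell_\delta$ is nonzero.

Finally, $f_i$ has three uncorrelated components: a covariate term and one residual term for each arm. Their standardized stage sums have limits that are independent standard normals given the earlier stages. If a component is degenerate, substitute an independent normal with coefficient zero. So $\ell_\psi\cdot\zeta$ is a combination of $3T$ independent standard normals. Its coefficients are random, but their squares sum to $V(\bar e)$. Cauchy–Schwarz gives claim 3. ∎

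For $T=2$, claim 2 gives $u-d_p=|\ell_1-\ell_\delta|^2>0$.

## S2 Proof of Theorem 1

**Part 1.** By contiguity it suffices to take $g=0$. Suppose (1) fails along a subsequence.

*Step 1: reduction to one direction.* By tightness, there is a compact set $\mathcal K\subset\{e\in L^1(P_X):\eta\le e\le1-\eta\}$ such that the event
$$\{\bar e_N\in\mathcal K,\ \hat s_N^2<V(\bar e_N)-\epsilon\}$$
has probability bounded away from zero. The function $V$ is bounded and continuous on $\mathcal K$, by dominated convergence. By (E1), the open sets $\{e:1/I_e(g)>V(e)-\epsilon/2\}$, with $\dot\psi(g)=1$, cover $\mathcal K$. Take a finite subcover.

Along a further subsequence, a single $g\in\mathcal G$ with $\dot\psi(g)=1$ satisfies $\hat s_N^2<1/I_{\bar e_N}(g)-\epsilon/2$ with probability bounded away from zero. Divide the bounded range of $1/I_{\bar e_N}(g)$ into intervals of length $\epsilon/4$, and pass to one more subsequence. Both $W_{N,0}$ and $Z_N(g)$ are tight. We obtain constants $0<a<b$, $M<\infty$ and $p>0$ such that
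$$E_N=\{\hat s_N^2\le a,\ I_{\bar e_N}(g)\le1/b,\ |W_{N,0}|\le M,\ |Z_N(g)|\le M\}$$
has $\mathbb P_{N,0}(E_N)\ge p$.

*Step 2: change of measure.* Fix $t>0$. By Lemma S1,
$$\liminf_N\mathbb P_{N,tg}(E_N)\ge p\exp\{-tM-t^2/(2b)\}.$$
On $E_N$ we have $|W_{N,tg}|>t/\sqrt a-M-1$ for large $N$. For large $t$, tail-validity therefore gives
$$p\exp\{-tM-t^2/(2b)\}\le\exp\{-(t/\sqrt a-M-1)^2/2\}.$$
Since $a<b$, this fails as $t\to\infty$.

**Part 2.** By Lemma S2(3), the limiting tail probability is at most $\mathbb P\{\chi^2_{3T}\ge(1+\epsilon)z^2\}$. This is below $2\{1-\Phi(z)\}$ for all $z$ above a threshold that depends only on $T$ and $\epsilon$. ∎

## S3 Proof of Theorem 2

**Part 1.** For every $v'>v$, the procedure $(\tilde\delta_N,\sqrt{v'})$ is tail-valid. Theorem 1 and Lemma S2 give $V(\bar e)\le v'$ almost surely. Hence $V^*\le v$.

**Part 2.** Work in the limit of Lemma S2, where $R_t=\dot\delta(g)+\rho_t\cdot\zeta$ and $|\rho_t|^2=u_t$. We claim that
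$$\ell_j\cdot\rho_t=u_t\qquad\text{for }j\le\min(t,T-1).\tag{E2}$$
For $t=T$ this is Lemma S2(2). For $t<T$ and IPW statistics, it follows from the orthogonality of the $\ell_j$ and the inverse-variance weights. For differences in means, both sides equal
$$\sum_a\operatorname{Var}(Y(a))\Big/\sum_{j'\le t}q_{j'}\pi_{j'}^{(a)} .$$

The vector $\rho_{t-1}$ is a weighted average of $\ell_1,\dots,\ell_{t-1}$. By (E2), the vector $\rho_t/u_t-\rho_{t-1}/u_{t-1}$ is orthogonal to all of these and has squared norm $\Delta_t$. Linear independence gives $\Delta_t>0$. By Lemma S2(1), given $D_1,\dots,D_{t-1}$,
$$R_t/u_t-R_{t-1}/u_{t-1}\sim N(\dot\delta(g)\Delta_t,\ \Delta_t).$$

Both $\theta_t$ and $\Delta_t$ are functions of $D_1,\dots,D_{t-1}$. Since $u_T\le V^*$ almost surely, $\sum_t\theta_t\Delta_t=1/V^*$. The centered numerator of (2) is thus a sum of conditionally Gaussian increments, with total conditional variance
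$$\sum_t\theta_t^2\Delta_t+\sum_t\theta_t(1-\theta_t)\Delta_t=1/V^* .$$
For each increment, consider $\exp(i\lambda\cdot\text{increment}+\lambda^2\cdot\text{conditional variance}/2)$. These factors are bounded and have conditional mean one, so their product has mean one. As the total variance is nonrandom, the centered numerator is $N(0,1/V^*)$. The limit of (2), centered at $\dot\delta(g)$, is therefore $N(0,V^*)$. The coefficients are continuous in the variances, so estimating the variances does not change the limit.

**Part 3.** We adapt the classical characteristic-function proof of the convolution theorem. Fix $g\in\mathcal G$ with $\dot\delta(g)=1$, and put $v=1/I_{e^*}(g)$. Along a subsequence, under $\mathbb P_{N,0}$,
$$(\sqrt N\tilde\delta_N,\ Z_N(g),\ I_{\bar e_N}(g))\Rightarrow(U,Z,I),$$
where $I$ is bounded. Let $\mathbb E_t$ denote expectation after reweighting by $\exp(tZ-t^2I/2)$. By regularity and Le Cam's third lemma, the characteristic function of $L$ satisfies
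$$\hat L(\lambda)=\mathbb E_t\exp\{i\lambda(U-t-z)+z(Z-tI)-z^2I/2\}$$
for all real $z$. Because $I$ is bounded, $Z$ has all exponential moments. The right side is therefore entire in $z$, and the identity holds for complex $z$. Taking $z=-i\lambda v$ gives
$$\hat L(\lambda)=e^{-\lambda^2v}\,\mathbb E_t\big[e^{i\lambda U_t}e^{\lambda^2v^2I/2}\big],\qquad U_t=U-t-v(Z-tI).$$

Let $t$ tend to infinity in the direction given by the hypothesis. Then $I\to1/v$ in probability under the reweighted laws, so
$$\mathbb E_t[e^{i\lambda U_t}]\to\hat L(\lambda)e^{\lambda^2v/2}.$$
By Lévy's continuity theorem, the limit is a characteristic function. By (E1), we may choose $g$ so that $v$ approaches $V^*$. A second application of Lévy's theorem shows that $\hat L(\lambda)e^{\lambda^2V^*/2}$ is a characteristic function. ∎

## S4 Proof of Theorem 3

For $0<b\le v_p^{-1/2}$, define the interval
$$K_p(b)=\Big\{w:\ |w\sqrt u-bk_p|\le\sqrt{(u-d_p)(1-b^2v_p)}\Big\}.$$
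Condition (3) says exactly that $K_+(1/s_+)$ and $K_-(1/s_-)$ intersect.

### S4.1 Sufficiency

Let $w$ be a common point. For each of the two values of $p$, with $s_p$ the corresponding $s_\pm$, set
$$\kappa_p=\frac{ws_p\sqrt u-k_p}{u-d_p},\qquad\tau_p^2=s_p^2-v_p-\kappa_p^2(u-d_p).$$
Membership $w\in K_p(1/s_p)$ gives $\tau_p^2\ge0$. With an independent $\xi\sim N(0,1)$, use
$$\tilde\psi_N=\hat\psi+\kappa_{\pi_2}\big(D_1/\sqrt N-\hat\delta\big)+\tau_{\pi_2}\xi/\sqrt N,\qquad\hat s_N=s_{\pi_2}.\tag{E3}$$

Put $\ell=\ell_\psi+\kappa_p(\ell_1-\ell_\delta)$. By Lemma S2, $W_{N,g}$ converges to $(\ell\cdot\zeta+\tau_p\xi)/s_p$ evaluated at $p=\pi_2$. By Lemma S2(2),
$$|\ell|^2+\tau_p^2=s_p^2,\qquad\ell\cdot\ell_1=ws_p\sqrt u .$$
By Lemma S2(1), the conditional law of the limit given $D_1$ is therefore
$$N\big(w\{D_1-\dot\delta(g)\}/\sqrt u,\ 1-w^2\big),$$
whichever branch was taken. Since $D_1\sim N(\dot\delta(g),u)$, the limit is $N(0,1)$.

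### S4.2 Necessity

Suppose a normal procedure as in statement 1 exists. Both branches have positive limiting probability. By Theorem 1, each set $\mathcal S_\pm\cap[\sqrt{v_\pm},\infty)$ is nonempty and may replace $\mathcal S_\pm$. Put
$$\mathcal B_\pm=\{1/s:s\in\mathcal S_\pm\},\qquad\mathcal K_\pm=\bigcup_{b\in\mathcal B_\pm}K_\pm(b).$$
Each $\mathcal K_\pm$ is a compact interval, and we must show that the two intersect. Suppose they do not. After exchanging labels if needed,
$$\max\mathcal K_+<\min\mathcal K_- .\tag{E4}$$

**Step 1: two separating directions.** Write $I_\pm$ and $f_\pm^\psi$ for $I_e$ and $f_e^\psi$ at $e=e_{p_\pm}$. For $b\in\mathcal B_\pm$, define a quadratic form on $\bar{\mathcal G}\times\mathbb R$ by
$$Q_{\pm,b}(g,\lambda)=I_\pm(g)+2\lambda b\dot\psi(g)+\lambda^2=I_\pm(g+\lambda bf_\pm^\psi)+\lambda^2(1-b^2v_\pm).$$
It is nonnegative because $b^2v_\pm\le1$.

Let $\alpha(g)=\dot\delta(g)/\sqrt u$. This functional has norm $\sqrt{d_\pm/u}<1$ with respect to $I_\pm$, and $\alpha(f_\pm^\psi)=k_\pm/\sqrt u$. For $m\ge0$ and $0\le r<1$,
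$$\inf_{x\ge0}\{\sqrt{x^2+m^2}-rx\}=m\sqrt{1-r^2}.$$
Substituting $g'=g+\lambda bf_\pm^\psi$ with $\lambda=1$ and $\lambda=-1$ therefore gives
$$\inf_g\big\{Q_{+,b}(g,1)^{1/2}-\alpha(g)\big\}=\max K_+(b),$$
$$\inf_g\big\{Q_{-,b}(g,-1)^{1/2}-\alpha(g)\big\}=-\min K_-(b).$$

Each expression in braces is continuous and convex in $g$. It is also continuous and concave in $b$, because $Q_{\pm,b}$ is affine in $b$. Since $\mathcal B_\pm$ is a compact interval, the minimax theorem (Sion, 1958) allows us to exchange $\inf_g$ and $\max_b$. By (E4), there are $g_+,g_-$ and positive numbers $n_+,n_-$ with
$$\max_{b\in\mathcal B_+}Q_{+,b}(g_+,1)<n_+^2,\qquad\max_{b\in\mathcal B_-}Q_{-,b}(g_-,-1)<n_-^2,\qquad n\equiv n_++n_-<\alpha(g_++g_-).\tag{E5}$$
The inequalities are strict, so by density we may take $g_\pm\in\mathcal G$.

**Step 2: two entire functions that sum to one.** For $h\in\mathbb R^2$, let $g_h=h_1g_++h_2g_-$. Along a subsequence, under $\mathbb P_{N,0}$,
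$$\big(Z_N(g_+),\,Z_N(g_-),\,W_{N,0},\,1/\hat s_N,\,\pi_2\big)\Rightarrow(Z_1,Z_2,W,B,\pi_2).$$
On $\{\pi_2=p_\pm\}$ we have $B\in\mathcal B_\pm$. On that event, define a random symmetric $3\times3$ matrix $M$ by
$$x^\top Mx=Q_{\pm,B}(g_h,\lambda),\qquad x=(h_1,h_2,\lambda).$$
The matrix $M$ is bounded.

By Lemma S1 and Le Cam's third lemma, $W-B\dot\psi(g_h)$ is standard normal after reweighting by $\exp\{h_1Z_1+h_2Z_2-I_\pm(g_h)/2\}$. Write $U=(Z_1,Z_2,W)$. Evaluating the moment generating function of this standard normal variable at $\lambda$ gives
$$\mathbb E\exp\big(x^\top U-\tfrac12x^\top Mx\big)=1\qquad\text{for all }x\in\mathbb R^3 .\tag{E6}$$
In particular, $U$ has all exponential moments. Hence the functions
$$F_\pm(z)=\mathbb E\Big[1(\pi_2=p_\pm)\exp\big(z^\top U-\tfrac12z^\top Mz\big)\Big],\qquad z\in\mathbb C^3,$$
are entire. By (E6), they lie in $[0,1]$ on $\mathbb R^3$. They sum to one there, and therefore on all of $\mathbb C^3$.

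At $z=x+iy$, the modulus of the integrand is its value at $x$ times $\exp(y^\top My/2)$. For $y=(h,\lambda)$, let $\|y\|_\pm^2=\max_{b\in\mathcal B_\pm}Q_{\pm,b}(g_h,\lambda)$. Then $|F_\pm(x+iy)|\le\exp(\|y\|_\pm^2/2)$. Since $F_+=1-F_-$,
$$|F_+(x+iy)|\le2\exp\Big(\tfrac12\min\{\|y\|_+^2,\|y\|_-^2\}\Big)\qquad\text{for all }x,y\in\mathbb R^3 .\tag{E7}$$

**Step 3: interpolation.** Fix $t\in\mathbb R$, and put
$$y'=\frac{tn}{n_+}(1,0,1),\qquad y''=\frac{tn}{n_-}(0,1,-1).$$
By (E5), $\|y'\|_+\le|t|n$ and $\|y''\|_-\le|t|n$.

For $x\in\mathbb R^3$, consider the function of one complex variable
$$z\mapsto F_+\big(x+iy'+iz(y''-y')\big),\qquad0\le\operatorname{Re}z\le1 .$$
The imaginary part of its argument is $y'+(\operatorname{Re}z)(y''-y')$. By (E7), the function is bounded on the strip, and its modulus is at most $2e^{t^2n^2/2}$ on both boundary lines. Hadamard's three-lines theorem gives the same bound throughout the strip. At $z=n_-/n$ the third coordinates cancel, and we obtain
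$$\big|F_+\big(x+it(1,1,0)\big)\big|\le2e^{t^2n^2/2}.\tag{E8}$$

**Step 4: the selection probability cannot be this smooth.** When $\lambda=0$, $F_+$ is the limiting probability of the event $\{D_1\in S\}$ under $\mathbb P_{N,g_h}$. It no longer involves the procedure. Put $\alpha_0=\alpha(g_++g_-)$ and $S'=S/\sqrt u$, and let $\varphi$ be the standard normal density. By Lemma S2, the entire function $H(z)=F_+(z/\alpha_0,z/\alpha_0,0)$ satisfies
$$H=1_{S'}*\varphi\quad\text{on }\mathbb R .$$
By (E8) and (E5),
$$|H(x+iy)|\le2e^{\gamma^2y^2/2},\qquad\gamma=n/\alpha_0<1 .$$

We now invert the Gaussian convolution, as in the classical theory of the Weierstrass transform (Hirschman and Widder, 1955). Because $\gamma<1$, the function
$$f(x)=\int H(x+iy)\varphi(y)\,dy$$
is bounded and continuous. By Fubini's theorem and the mean value property on circles,
$$(f*\varphi)(x)=\iint H(x+x'+iy)\varphi(x')\varphi(y)\,dx'\,dy=H(x).$$
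Thus $(f-1_{S'})*\varphi=0$. Completeness of the normal location family gives $f=1_{S'}$ almost everywhere.

A continuous function that takes values in $\{0,1\}$ almost everywhere is constant. This contradicts the assumption that $S$ and its complement both have positive measure. Hence (E4) is impossible. ∎

## S5 Proof of Corollary 1

For $\psi=\delta$ we have $k_p=d_p=v_p$. Write $s=\sqrt{v_p}/\cos\phi$ with $0\le\phi<\pi/2$. Then
$$K_p(1/s)=[\cos(\beta_p+\phi),\ \cos(\beta_p-\phi)].\tag{E9}$$

**Part 1.** In (E3), take $w=\cos\omega$ and $s_p=s_\omega(p)$. This gives $\kappa_p=\tan(\beta_p-\omega)/\tan\beta_p$ and $\tau_p=0$, which is procedure (4). The coefficients are continuous in $p$ and in the variances. The calculation in Section S4.1 did not use that the rule has only two values, so it proves normality.

**Part 2.** By Theorem 1, $s(p)\ge\sqrt{v_p}$. Let $\phi_p=\arccos\{\sqrt{v_p}/s(p)\}$. For distinct $p,p'\in\mathcal P$, apply Theorem 3 to a threshold rule with these two values, using the intervals $[\sqrt{v_p},s(p)]$ and $[\sqrt{v_{p'}},s(p')]$.

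By (E9), a common point $w$ of the resulting intervals satisfies
$$|\arccos w-\beta_p|\le\phi_p\qquad\text{and}\qquad|\arccos w-\beta_{p'}|\le\phi_{p'} .$$
So the compact intervals $[\beta_p-\phi_p,\beta_p+\phi_p]$ intersect pairwise, and hence have a common point $\omega$. Projecting $\omega$ onto $[\beta_{\min},\beta_{\max}]$ preserves this property. The inequality $|\beta_p-\omega|\le\phi_p$ is equivalent to $s_\omega(p)\le s(p)$.

**Part 3.** By parts 1 and 2,
$$\Gamma=\min_\omega\max_{p\in\mathcal P}\frac1{\cos^2(\beta_p-\omega)}=\frac1{\cos^2\{(\beta_{\max}-\beta_{\min})/2\}},$$
which equals (5). Since $0<\beta_p<\pi/2$, this is less than $2$. ∎
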